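\documentclass[10pt]{article}
\usepackage{fullpage,bm,amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\tH}{\mathsf H}
\newcommand{\MI}{\mathsf I}
\newcommand{\ent}{\mathsf h}
\newcommand{\St}{\operatorname{St}}
\newcommand{\dist}{\operatorname{dist}_{\mathbb T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mathbb R}}
\def\va{\bm a}\def\ve{\bm e}\def\vf{\bm f}\def\vg{\bm g}\def\vh{\bm h}
\def\vu{\bm u}\def\vv{\bm v}\def\vw{\bm w}\def\vx{\bm x}\def\vy{\bm y}\def\vz{\bm z}
\def\mF{\bm F}\def\mI{\bm I}\def\mQ{\bm Q}\def\mU{\bm U}\def\mV{\bm V}\def\mW{\bm W}
\def\hu{\widehat{\vu}}\def\hh{\widehat{\vh}}\def\bG{\overline\Gamma}

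\begin{document}
\title{Critical Temperatures of the Phaseless Gumbel--Softmax Index Model\\
over All Non-Adaptive Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how well the direction of a channel $\vh\in\C^d$ can be
recovered from $T$ Gumbel--Softmax indices at temperature $\tau$ when the $N$
beams of each round, as well as the estimator, are chosen in the best way. The
beams have norm at most one and are fixed in advance. We prove that the average
Fisher information of any round is an exact multiple of its beamforming gain,
and deduce a finite-sample lower bound for every design. We then consider far
fewer rounds than antennas: $T,N\to\infty$, $T\log N/d\to\rho\in(0,\infty)$,
asymptotically at least $d$ ports are probed in total, and $\tau$ is a fixed
multiple of $\sigma^2=\|\vh\|_2^2/d$. In this regime the optimal beam precision
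tends to zero if $\tau>\sigma^2$ and stays positive if $\tau<\sigma^2$. It
reaches the value $1-e^{-\rho}$, which is both Shannon's limit and the optimum
for hard PMI feedback, if and only if $\tau\le\sigma^2e^{-\rho}$. Thus the
Gumbel noise costs nothing precisely when the temperature is at most the
distortion--rate function. Between the two critical temperatures we find the
optimum exactly when the codebook is large enough to saturate the ports, and to
within $1/(8e)<0.046$ otherwise. For fixed dimensions, fixed $\tau>0$ and
$T\to\infty$, we obtain the exact minimax constant, which the constrained MLE
attains under Haar probing with a codebook of largest gain.
\end{abstract}

\section{Introduction}
We study the observation model of Chen, Hu, Jiang, Meng, Wei and Zhang
\cite{source}. An unknown vector $\vh\in\C^d\setminus\{\bm0\}$ generates
independent indices
\begin{equation}\label{eq:model}
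 I_t=\operatorname*{arg\,max}_{i\in[N]}
 \Big\{\frac{|\va_{t,i}^{\tH}\vh|^2}{\tau}+G_{t,i}\Big\},\qquad t\in[T],
\end{equation}
where the $G_{t,i}$ are independent standard Gumbel variables and the beams
$\va_{t,i}$ are known. Write $\vh=r\vu$ with $\|\vu\|_2=1$, and put
\[
 \sigma^2:=r^2/d,\qquad b:=\sigma^2/\tau .
\]
So $\sigma^2$ is the channel gain per antenna and $b$ is a normalized inverse
temperature. The law of $I_t$ is
\begin{equation}\label{eq:softmax}
 p_t(i;\vu)=\frac{\exp(bd\,|\va_{t,i}^{\tH}\vu|^2)}
 {\sum_{j=1}^N\exp(bd\,|\va_{t,j}^{\tH}\vu|^2)}.
\end{equation}

The model comes from limited feedback in frequency-division duplex (FDD)
systems. There $\va_{t,i}=\mQ_t\vv_i$, where $\mQ_t\in\C^{d\times p}$ maps $p$
ports to $d$ antennas and $\mV=(\vv_1,\dots,\vv_N)$ is a shared codebook. An
actual user reports the precoding matrix indicator (PMI), the first index that
maximizes $|\va_{t,i}^{\tH}\vh|$. We include this hard rule as the case
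$\tau=0$, $b=\infty$.

In \cite{source}, \eqref{eq:model} is proposed as a surrogate for the hard
rule, and the constrained maximum likelihood estimator (MLE) is analyzed for a
given design. This leaves two questions. How much can be gained by changing the
codebook, the probing matrices and the estimator? And how low must the
temperature be for the surrogate to have the same fundamental limit as the rule
it replaces?

\subsection{Related Work}
\paragraph{Recovery from index feedback}
The upper and lower bounds of \cite[Theorems 3.3 and 3.4]{source} differ by a
ratio $\kappa_F^+/\kappa_F^-$ of design constants. For Haar probing and
$T\gtrsim d^2\log d$, the estimate of this ratio given there is at least
$e^{4bd}$. The bounds therefore match when $b=O(1/d)$, and the error
$\dist^2/r^2$ then has order $\tau^2d^3/(Tr^4)$. They say nothing about other
designs. Chen, Li, Liu and Wei \cite{hard} treat the hard rule with real signals
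and independent Haar probing. For well-separated codebooks they obtain the
unsquared error $d/T$ up to logarithms, and they improve it for dense
codebooks. Their results concern $T\gtrsim d$. Our lower bounds cover all
non-adaptive designs, and our main theorem concerns $T=o(d)$.

\paragraph{Information in categorical observations}
For logistic regression with a Gaussian design, Hsu and Mazumdar \cite{hsu}
identify three temperature regimes up to logarithmic factors. Barnes, Han and
\"Ozg\"ur \cite{barnes} bound the Fisher information of a quantized sample by
its number of bits. We use an identity in place of such a bound. It is a
spherical counterpart of the Gaussian integration by parts used for spin
glasses \cite{talagrand}. We combine it with an argument of van Trees type; see
\cite{gill}, and \cite{wahl} for versions with group symmetry.

\paragraph{Quantization at positive temperature}
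For a single hard index with $\log N\sim\rho d$, the optimal precision
$1-e^{-\rho}$ is classical \cite{mukkavilli,santipach}. Softmax encoders appear
in deterministic annealing \cite{rose}, whose first critical temperature is set
by the source variance, and as likelihood encoders \cite{song}. The link
between temperature and distortion is reviewed in \cite{merhav}. For one round
with a \emph{random} codebook, our two critical temperatures can be read off
from Derrida's random energy model \cite{derrida}. What we add is that no
design and no joint decoding of the rounds can move them. The auxiliary
Gaussian variable in our converse is Ozarow's device for multiple descriptions
\cite{ozarow}. Our construction uses tight frames as in \cite{goyal} and aligns
phases on overlapping coordinates as in \cite{iwen}.

\subsection{Main Contributions}
All statements concern non-adaptive designs with $\|\va_{t,i}\|_2\le1$.
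\begin{itemize}
\item \textbf{A lower bound for every design.}
For $\tau>0$, the average Fisher information of a round equals $4bd$ times its
excess beamforming gain. This yields a finite-sample bound without any frame
condition (Theorem~\ref{thm:gain}). For fixed $b<1$, it shows that no codebook,
of any size, improves the scale $\tau^2d^3/(Tr^4)$ of \cite{source} by more
than a constant factor.

\item \textbf{Sharp critical temperatures with few rounds.}
Let $T,N\to\infty$ with $T\log N/d\to\rho$ and $Tp/d\to\alpha\ge1$. Positive
precision is possible for $b>1$ and impossible for $b<1$. The hard-PMI optimum
is attainable if and only if $b\ge e^\rho$. The limiting optimum is determined
for $b<1$, for $b\ge e^\rho$, and for $1\le b\le e^{\rho/\alpha}$ when
$\alpha<\infty$. For $e^{\rho/\alpha}<b<e^\rho$ it is only enclosed in an
interval, of length at most $1/(8e)$ (Theorem~\ref{thm:phase}).

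\item \textbf{Exact constants with many rounds.}
For fixed $d,p,N$ and $\tau>0$, we find the exact first-order direction error
as $T\to\infty$. Haar probing with the MLE is optimal for each nondegenerate
codebook, and the best codebook is the one of largest gain
(Theorem~\ref{thm:many}). We evaluate the largest gain as $p,N\to\infty$ for
fixed $b\ne1$ (Theorem~\ref{thm:optgain}).
\end{itemize}

\paragraph{Analytical challenges.}
Neither counting bits nor Fisher information alone locates the threshold
$b=e^\rho$. The first ignores the temperature, and the second gives only the
weaker condition $b\ge(e^\rho-1)/\rho$. We show that at a given temperature,
high final precision forces the individual indices to have large gain. Indices
of large gain repeat each other's information, and this wastes rate. On the
constructive side, each index loses a phase, and these $T$ phases must be
aligned at vanishing cost.

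\subsection{Notation and Organization}
\paragraph{Notation}
Logarithms are natural. We write $\mathbb S$ for the unit sphere of $\C^d$,
$\ip{\vx}{\vy}=\operatorname{Re}(\vx^{\tH}\vy)$, and
$\dist(\vx,\vh)=\min_\phi\|e^{\mathrm i\phi}\vx-\vh\|_2$. The gradient and
Laplacian on $\mathbb S$ are $\nabla_{\mathbb S}$ and $\Delta_{\mathbb S}$.
The set $\St(d,p)$ consists of the $d\times p$ matrices with orthonormal
columns. Entropy, differential entropy and mutual information are $\mathsf H$,
$\ent$ and $\MI$. Finally, $I^{(T)}=(I_1,\dots,I_T)$.

\paragraph{Organization}
Section~\ref{sec:def} defines the optimization problem, and
Section~\ref{sec:main} states the results. The theorems are proved in
Section~\ref{sec:proofs} and the supporting lemmas in Section~\ref{sec:lemmas}.
Section~\ref{sec:end} lists what remains open.

\section{Beam Precision and Beamforming Gain}\label{sec:def}
\begin{assumption}[Non-adaptive $p$-port design]\label{as:design}
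We have $2\le p\le d$ and $N\ge2$. The beams are fixed before any index is
observed and satisfy $\|\va_{t,i}\|_2\le1$. For each $t$, the beams
$\va_{t,1},\dots,\va_{t,N}$ lie in a subspace of dimension $p$.
\end{assumption}
For $p=d$ this is the bounded-design condition of \cite{source}. An \emph{FDD
design} is the special case $\va_{t,i}=\mQ_t\vv_i$ with $\mQ_t\in\St(d,p)$ and
one codebook of unit vectors. The design and the estimator may depend on $r$
and $\tau$, which only strengthens the lower bounds.

Let $\vu$ be uniform on $\mathbb S$. The \emph{beam precision} of an estimator
$\hu=\hu(I^{(T)})\in\mathbb S$ and the optimal distortion are
\[
 P:=\E|\hu^{\tH}\vu|^2,\qquad D^*:=\inf(1-P),
\]
where the infimum is over all designs satisfying Assumption~\ref{as:design} and
all estimators. Randomization cannot lower $D^*$. A Haar rotation of the whole
design makes the risk the same at every $\vu$, so $D^*$ is also the minimax
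value over randomized designs. An estimate $\hh$ with direction $\hu$ satisfies
$\dist^2(\hh,\vh)\ge r^2(1-|\hu^{\tH}\vu|^2)$. Hence lower bounds on $1-P$
apply to the loss used in \cite{source}.

For $b<\infty$, define the \emph{excess gain} and the directional Fisher
information of round $t$ by
\begin{equation}\label{eq:def}
 \Gamma_t:=\E\big\{d\,|\va_{t,I_t}^{\tH}\vu|^2-\|\va_{t,I_t}\|_2^2\big\},
 \qquad
 J_t(\vu):=\sum_{i=1}^Np_t(i;\vu)\,\|\nabla_{\mathbb S}\log p_t(i;\vu)\|_2^2,
\end{equation}
and put $\bG:=T^{-1}\sum_t\Gamma_t$. For unit beams, $1+\Gamma_t$ is the power
received through the reported beam divided by the mean power of a fixed beam.
If $\va_{t,i}=\mQ_t\vv_i$ with $\mQ_t\in\St(d,p)$, then $\Gamma_t$ does not
depend on $\mQ_t$, and we call it $\Gamma(\mV)$. Let $\Gamma^*$ be the maximum
of $\Gamma(\mV)$ over all $N$-tuples in the unit ball of $\C^p$. Then
$\Gamma_t\le\Gamma^*$ for every design.

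\section{Performance limits over all non-adaptive designs}\label{sec:main}
\subsection{Finite-sample lower bound}
\begin{theorem}[Fisher information equals gain]\label{thm:gain}
Let $0<b<\infty$ and let Assumption~\ref{as:design} hold. For every $t$,
\begin{gather}
 \E J_t(\vu)=4bd\,\Gamma_t,\label{eq:identity}\\
 0\le\Gamma_t\le b(\Gamma_t+1)(1-\Gamma_t/p).\label{eq:self}
\end{gather}
Every estimator satisfies
\begin{equation}\label{eq:vt}
 (dP-1)^2\le bdT\bG\,P(1-P),\qquad\text{and hence}\qquad
 1-P\ge\frac{(d-1)^2}{2d^2+bdT\bG}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:hot}
For $b<1$, \eqref{eq:self} gives $\Gamma_t\le b/(1-b)$. Thus for all $N$, $p$
and $T$,
\[
 D^*\ge(1-1/d)^2\Big(2+\frac{Tr^4}{(1-b)\tau^2d^3}\Big)^{-1}.
\]
The factor $d^3$ in \cite[Remark 3.2]{source} is therefore not caused by Haar
probing. As an example, take $d=32$ and $\tau=r^2$. Then $\bG\le1/31$, and by
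\eqref{eq:vt} every design needs at least $27{,}900$ rounds to reach precision
$1/2$.
\end{remark}

\subsection{Critical temperatures with few rounds}
\begin{assumption}[Finite feedback rate]\label{as:regime}
The value $b\in(0,\infty]$ is fixed, $T\to\infty$, $N\to\infty$, and
\[
 T\log N/d\to\rho\in(0,\infty),\qquad Tp/d\to\alpha\in[1,\infty].
\]
\end{assumption}
Here $\rho$ is the total feedback in nats per antenna, and $T/d\to0$. The
unrestricted case $p=d$ has $\alpha=\infty$. Expressions in $\alpha$ are then
read as limits.

\begin{theorem}[Phase diagram]\label{thm:phase}
Under Assumptions~\ref{as:design} and \ref{as:regime}, the following hold.
\begin{enumerate}[(i)]
\item If $b<1$, then $D^*\to1$.
\item If $\alpha<\infty$ and $1\le b\le e^{\rho/\alpha}$, then
$D^*\to1/(1+\alpha(b-1))$.
\item If $e^{\rho/\alpha}<b<e^\rho$, then
$D_-\le\liminf D^*\le\limsup D^*\le D_+$, where $\delta:=\rho-\log b$ and
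\[
 \frac1{D_-}:=b\Big[1+(\alpha-1)\big(1-e^{-\delta/(\alpha-1)}\big)\Big],
 \qquad
 \frac1{D_+}:=1+\frac{\rho\,(b-1)}{\log b}.
\]
Moreover,
\begin{equation}\label{eq:strict}
 D_->\max\Big\{e^{-\rho},\frac1{1+\alpha(b-1)}\Big\},\qquad
 D_+-D_-\le\frac1{8e}.
\end{equation}
\item If $e^\rho\le b\le\infty$, then $D^*\to e^{-\rho}$.
\end{enumerate}
In the only remaining case, $b=1$ and $\alpha=\infty$, we have
$\liminf D^*\ge1/(1+\rho)$. All the upper bounds on $D^*$ are attained by FDD
designs.
\end{theorem}

\begin{remark}[When the surrogate is faithful]
The limit in (ii) exceeds $e^{-\rho}$ whenever $b<e^\rho$, because
$\alpha(e^{\rho/\alpha}-1)\le e^\rho-1$ with equality only at $\alpha=1$.
Together with the other cases, this shows that
\[
 D^*\to e^{-\rho}\quad\Longleftrightarrow\quad\tau\le\sigma^2e^{-\rho}.
\]
The right side is the distortion--rate function of a $\CN(0,\sigma^2)$ source.
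The range $b=O(1/d)$, where the Haar bounds of \cite{source} match, lies far
above both critical temperatures. These statements concern data generated by
\eqref{eq:model}. They do not restrict the use of the softmax loss on hard-PMI
data.
\end{remark}

\begin{remark}[Saturation and a jump]
For finite $\alpha$ and $1<b<\infty$, the value in (ii) does not depend on
$\rho$. It is reached if and only if $\lim(\log N)/p\ge\log b$. So about $b^p$
codewords saturate $p$ ports. For $\alpha=\infty$ we have
$1/D_-=b(1+\delta)$, and both $D_\pm$ tend to $1/(1+\rho)$ as $b\downarrow1$.
The optimal precision therefore jumps from $0$ to $\rho/(1+\rho)$ at
$\tau=\sigma^2$.
\end{remark}

\subsection{Exact constants with many rounds}
Let $L_T(\vx)$ be the average negative log-likelihood of the data under the
candidate channel $\vx$. The constrained MLE $\hh_T$ of \cite{source} is a
measurable minimizer of $L_T$ over $\|\vx\|_2\le R$. It does not use $r$. Let
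$\hu_T$ be its direction, chosen arbitrarily if $\hh_T=\bm0$.

\begin{theorem}[Exact minimax constant]\label{thm:many}
Fix $2\le p\le d$, $N\ge2$, $\tau>0$ and $0<r\le R$. Let $\mV$ be a codebook in
the unit ball of $\C^p$ whose matrices $\vv_i\vv_i^{\tH}$ are not all equal,
and let the $\mQ_t$ be independent and Haar distributed on $\St(d,p)$. Then
$\Gamma(\mV)>0$, and for every $\vu$, with the expectation taken over the
probing matrices and the indices,
\begin{equation}\label{eq:mle}
 \E\big\{1-|\hu_T^{\tH}\vu|^2\big\}
 =\frac{(d-1)^2}{bd\,\Gamma(\mV)\,T}+O(T^{-3/2}).
\end{equation}
For this codebook, no non-adaptive choice of $\mQ_t\in\St(d,p)$ and no
estimator has a smaller value of $\liminf T(1-P)$. Moreover,
\[
 \lim_{T\to\infty}TD^*=\frac{(d-1)^2}{bd\,\Gamma^*}.
\]
\end{theorem}

\begin{theorem}[Largest gain]\label{thm:optgain}
Fix $b\in(0,\infty)\setminus\{1\}$ and let $p,N\to\infty$, with any $d\ge p$.
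Then
\[
 \Gamma^*=(1+o(1))\times
 \begin{cases}
 b/(1-b),&b<1,\\
 p\min\{1-1/b,\ 1-N^{-1/p}\},&b>1.
 \end{cases}
\]
Both values are attained by codebooks of unit vectors.
\end{theorem}

\begin{remark}
Let first $T\to\infty$ and then $p,N\to\infty$. For $b<1$ the optimal
distortion is asymptotic to $(1-b)\tau^2d^3/(Tr^4)$, so the constant in
Remark~\ref{rem:hot} is sharp. For $b>1$ and $\log N=o(p)$ it is asymptotic to
$\tau d^2/(Tr^2\log N)$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
\subsection{Auxiliary Lemmas}
The first two lemmas serve the lower bounds and the last two the constructions.

\begin{lemma}[Intensities on the sphere]\label{lem:calc}
For $\va\in\C^d$ let $\phi_{\va}(\vu)=|\va^{\tH}\vu|^2$. Then
$\nabla_{\mathbb S}\phi_{\va}$ is the tangential projection of
$2\va\va^{\tH}\vu$, and
\[
 \|\nabla_{\mathbb S}\phi_{\va}\|_2^2=4\phi_{\va}(\|\va\|_2^2-\phi_{\va}),
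 \qquad
 \Delta_{\mathbb S}\phi_{\va}=-4(d\phi_{\va}-\|\va\|_2^2).
\]
\end{lemma}

From now on we realize the uniform direction as $\vu=\vg/\|\vg\|_2$ with
$\vg\sim\CN(\bm0,\mI_d)$. The norm $\|\vg\|_2$ is independent of
$(\vu,I^{(T)})$. Define $\chi(y):=0$ for $0\le y\le1$ and
\[
 \chi(y):=-\log y-(p-1)\log\Big(1-\frac{y-1}{p-1}\Big),\qquad1\le y<p.
\]
The formula is convex and has zero value and zero slope at $y=1$. Hence $\chi$
is convex and nondecreasing. Since $-\log(1-x)\ge x$ and $\log y\le y/2$,
\begin{equation}\label{eq:chi}
 \chi(y)\ge y/2-1.
\end{equation}

\begin{lemma}[Information with a Gaussian side variable]\label{lem:entropy}
Let $\vz=\sqrt q\,\vg+\sqrt{1-q}\,\vw$, where $\vw\sim\CN(\bm0,\mI_d)$ is
independent of $(\vg,I^{(T)})$. Under Assumption~\ref{as:design}:
\begin{enumerate}[(a)]
\item for $b<\infty$ and $q\in[0,1]$, $\ \MI(\vz;I_t)\ge\chi(q\Gamma_t)$;
\item for $b\le\infty$, $q\in[0,1)$ and every estimator,
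\[
 \MI(\vg;I^{(T)}\mid\vz)\ge(d-1)\log\Big(1+(1-q)\frac P{1-P}\Big)-\log(ed).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Overlap of the selected codeword]\label{lem:rem}
Let $n\to\infty$ and $(\log N)/n\to\ell\in(0,\infty]$. Let $b\in(1,\infty]$,
with $b$ and $\ell$ not both infinite. Let $X_1,\dots,X_N$ be independent with
$\mathbb P\{X_i>x\}=(1-x)^{n-1}$ on $[0,1]$. If $b<\infty$, select $I$ with
probability proportional to $e^{nb_nX_i}$, where $b_n$ is independent of the
$X_i$ and $b_n\to b$ in probability. If $b=\infty$, select the maximizer. Then
\[
 X_I\to m:=1-\max\{1/b,\,e^{-\ell}\}\quad\text{in probability}.
\]
\end{lemma}
The law of $X_i$ is that of $|\ve^{\tH}\vv|^2$ for a fixed unit vector $\ve$
and a uniform unit vector $\vv$ in $\C^n$.

\begin{lemma}[Tight-frame design with a shared reference]\label{lem:design}
Fix $b\in(1,\infty]$. Let $1\le K\le T$ and $n\le p$ be integers with $Kn\le d$,
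\[
 n\to\infty,\qquad Kn/d\to1,\qquad T/K\to\alpha'\in[1,\infty),\qquad
 (\log N)/n\to\ell\in(0,\infty).
\]
Then there are FDD designs and estimators for which
\[
 1-P\to\big[1+\alpha'\big(\min\{b,e^{\ell}\}-1\big)\big]^{-1}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gain}}
\paragraph{The identity}
Fix $t$, omit it from the notation, and write $\phi_i=\phi_{\va_i}$. By
\eqref{eq:softmax},
\begin{equation}\label{eq:score}
 \nabla_{\mathbb S}\log p(i)
 =bd\Big(\nabla_{\mathbb S}\phi_i-\sum_jp(j)\nabla_{\mathbb S}\phi_j\Big).
\end{equation}
Since $\sum_i\nabla_{\mathbb S}p(i)=0$, it follows that
$J=bd\sum_i\ip{\nabla_{\mathbb S}p(i)}{\nabla_{\mathbb S}\phi_i}$.
Integration by parts on $\mathbb S$ and Lemma~\ref{lem:calc} give
\[
 \E J=-bd\,\E\sum_ip(i)\Delta_{\mathbb S}\phi_i=4bd\,\Gamma.
\]
This proves \eqref{eq:identity} and shows that $\Gamma\ge0$.

\paragraph{The gain bounds itself}
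Let $\bm\Pi$ be the orthogonal projection onto the $p$-dimensional subspace of
the round. By \eqref{eq:score}, $J/(bd)^2$ is the variance of
$\nabla_{\mathbb S}\phi_I$ given $\vu$. It is at most the mean squared distance
from $\nabla_{\mathbb S}\phi_I$ to the tangential projection of $2c\bm\Pi\vu$,
for any real $c$. Projection does not increase norms, so
\[
 J\le4(bd)^2\sum_ip(i)\|\va_i\va_i^{\tH}\vu-c\bm\Pi\vu\|_2^2
 \le4(bd)^2\sum_ip(i)\big[(1-2c)\phi_i+c^2\|\bm\Pi\vu\|_2^2\big].
\]
Put $y=d\,\E\phi_I$ and $c=y/p$. Taking expectations and using
$\E\|\bm\Pi\vu\|_2^2=p/d$ and \eqref{eq:identity}, we get
$\Gamma\le by(1-y/p)$. Now $\Gamma\le y\le\Gamma+1$ by \eqref{eq:def}, and
$y\le p$ because $\phi_i\le\|\bm\Pi\vu\|_2^2$. This gives \eqref{eq:self}.

\paragraph{From information to precision}
Let $P_{\vu}(\bm i)=\prod_tp_t(i_t;\vu)$ and $f_{\bm i}=\phi_{\hu(\bm i)}$, and
put $f=f_{I^{(T)}}$. Lemma~\ref{lem:calc} and integration by parts give
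\[
 4(dP-1)=-\E\sum_{\bm i}P_{\vu}(\bm i)\Delta_{\mathbb S}f_{\bm i}
 =\E\ip{\nabla_{\mathbb S}\log P_{\vu}(I^{(T)})}{\nabla_{\mathbb S}f}.
\]
Given $\vu$, the scores of the rounds are independent and centered. So the
first vector has second moment $\sum_t\E J_t=4bdT\bG$. The second has second
moment $4\E\{f(1-f)\}\le4P(1-P)$. The Cauchy--Schwarz inequality proves the
first part of \eqref{eq:vt}. The second part follows from
$(dP-1)^2\ge(d-1)^2-2d^2(1-P)$ and $P\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:phase}}
For the lower bounds, take any sequence of designs and estimators. Pass to a
subsequence along which $P/(1-P)\to s\in[0,\infty]$. The limiting distortion is
$1/(1+s)$, so we must bound $s$ from above.

\paragraph{Rate constraint}
For $q\in[0,1)$ and $\vz$ as in Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:chain}
 \MI(\vg;I^{(T)}\mid\vz)\le\sum_t\mathsf H(I_t\mid\vz)
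 \le T\log N-\sum_t\MI(\vz;I_t).
\end{equation}
With $q=0$, Lemma~\ref{lem:entropy}(b) gives $\log(1+s)\le\rho$. This is the
lower bound in (iv), including $b=\infty$, and it shows that $s<\infty$.

Now let $b<\infty$. Both parts of Lemma~\ref{lem:entropy}, together with
\eqref{eq:chain} and the convexity of $\chi$, give
\begin{equation}\label{eq:finite}
 (d-1)\log\Big(1+(1-q)\frac P{1-P}\Big)+T\chi(q\bG)\le T\log N+\log(ed).
\end{equation}
Taking $q=1/2$ and using \eqref{eq:chi} shows that $T\bG/d$ is bounded. Along a
further subsequence, $T\bG/d\to\gamma<\infty$, and $\gamma\le\alpha$ because
$\bG\le p$. Suppose $q\gamma>0$. Since $T/d\to0$, we have $\bG\to\infty$, and
therefore $(T/d)\log(q\bG)\to0$. Also $p\to\infty$ and
$\bG/p\to\gamma/\alpha$. Dividing \eqref{eq:finite} by $d$ yields
\begin{equation}\label{eq:rate}
 \log\big(1+(1-q)s\big)-\alpha\log(1-q\gamma/\alpha)\le\rho,
 \qquad0\le q<1.
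\end{equation}
If $q\gamma=0$, the same inequality follows from $\chi\ge0$.

\paragraph{Temperature constraints}
Divide the first inequality of \eqref{eq:vt} by $d^2$ and pass to the limit.
Next, the right side of \eqref{eq:self} is concave in $\Gamma_t$, so
\eqref{eq:self} also holds for $\bG$. Multiply it by $T/d$ and pass to the
limit. The two results are
\begin{equation}\label{eq:temp}
 s\le b\gamma,\qquad\gamma\le b\gamma(1-\gamma/\alpha).
\end{equation}
If $b<1$, then $\gamma=s=0$, which proves (i). If $b\ge1$ and $\alpha<\infty$,
then $\gamma\le\alpha(1-1/b)$, and so
\begin{equation}\label{eq:sat}
 s\le\alpha(b-1).
\end{equation}
This is the lower bound in (ii).

\paragraph{Combining the constraints}
Consider case (iii), where $\alpha>1$, or the case $b=1$, $\alpha=\infty$. If
$s\le b-1$, then $1+s\le b\le1/D_-$ and there is nothing to prove. So assume
$s>b-1$. By \eqref{eq:temp} we may replace $\gamma$ by $s/b$ in
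\eqref{eq:rate}, and the resulting inequality extends to $q=1$ by continuity.

For $\alpha<\infty$, put
\[
 \eta=\frac{1+s-b}{(\alpha-1)b},\qquad q=\frac{\alpha b\eta}{s}.
\]
Then $0<q\le1$ by \eqref{eq:sat}, and $1+(1-q)s=b(1-\eta)$. The inequality
becomes
\[
 \log b-(\alpha-1)\log(1-\eta)\le\rho .
\]
Hence $\eta\le1-e^{-\delta/(\alpha-1)}$, which says that $1+s\le1/D_-$.

For $\alpha=\infty$, take $q=(1+s-b)/s\in(0,1]$. Then
$\log b+(1+s-b)/b\le\rho$, that is, $1+s\le b(1+\delta)$. This completes the
lower bound in (iii). At $b=1$ it gives the bound $1/(1+\rho)$.

\paragraph{Upper bounds}
For $b\le1$ there is nothing to prove. Let $b>1$. Given a finite
$\alpha'\in[1,\alpha]$, set $K=\lfloor T/\alpha'\rfloor$ and
$n=\min\{p,\lfloor d/K\rfloor\}$. Then $n\to\infty$, $Kn/d\to1$ and
$(\log N)/n\to\rho/\alpha'$. By Lemma~\ref{lem:design},
\[
 \limsup D^*\le\big[1+\alpha'\big(\min\{b,e^{\rho/\alpha'}\}-1\big)\big]^{-1}.
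\]
The choices $\alpha'=\alpha$, $\alpha'=\rho/\log b$ and $\alpha'=1$ give (ii),
(iii) and (iv), respectively.

\paragraph{Comparison of the bounds}
In case (iii) we have $0<\delta<(\alpha-1)\log b$. Hence
\[
 1/D_-\le b(1+\delta)<be^\delta=e^\rho,\qquad
 1/D_-<b\big[1+(\alpha-1)(1-1/b)\big]=1+\alpha(b-1).
\]
Put $L=\log b$, $A=1-e^{-L}$ and $y=\delta/L$. Then $1/D_+=b(1+yA)$ and
$1/D_-\le b(1+yL)$. Using $(1+yA)(1+yL)\ge y(\sqrt A+\sqrt L)^2$ and
$L\ge A\ge Le^{-L/2}$, we obtain
\[
 D_+-D_-\le\frac{e^{-L}\,y(L-A)}{(1+yA)(1+yL)}
 \le e^{-L}\frac{\sqrt L-\sqrt A}{\sqrt L+\sqrt A}
 \le e^{-L}\tanh\frac L8\le\frac1{8e}.
\]
This proves \eqref{eq:strict}. \qed

\subsection{Proof of Theorem~\ref{thm:many}}
Constants in this proof may depend on everything except $T$. Write
$\Gamma=\Gamma(\mV)$. The intensities are not all equal as functions of $\vu$,
so the probabilities \eqref{eq:softmax} are not all constant. Thus $\Gamma>0$
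by \eqref{eq:identity}. The optimality claims follow from \eqref{eq:mle} and
\eqref{eq:vt}, applied to $\mV$ and to a maximizer of the gain. It remains to
prove \eqref{eq:mle}. We use that $\mQ_t^{\tH}\vu$ has the same law for Haar
$\mQ_t$ and fixed $\vu$ as for fixed $\mQ_t$ and uniform $\vu$.

\paragraph{Population loss}
The matrix $\E\{\va_{t,I_t}\va_{t,I_t}^{\tH}\}$ commutes with all unitaries
that fix $\vu$. So it equals $c_0\mI_d+c_1\vu\vu^{\tH}$, and \eqref{eq:def}
gives $\Gamma=(d-1)c_1$. Let $\theta\in[0,\pi/2]$ be the angle between the
complex lines of $\vx$ and $\vu$. Then
\[
 \overline L(\vx):=\E L_T(\vx)=\Psi(\|\vx\|_2^2)+\kappa\|\vx\|_2^2\sin^2\theta,
 \qquad\kappa:=\frac{\Gamma}{(d-1)\tau},
\]
where
$\Psi(y)=\E\log\sum_je^{y|\va_{t,j}^{\tH}\vu|^2/\tau}-(c_0+c_1)y/\tau$.
We have $\Psi'(r^2)=0$. The function $\Psi''$ is continuous and positive,
being an expected variance of intensities that are not all equal. Also
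\[
 \dist^2(\vx,\vh)=(\|\vx\|_2\cos\theta-r)^2+\|\vx\|_2^2\sin^2\theta
 \le3\big[(\|\vx\|_2-r)^2+\|\vx\|_2^2\sin^2\theta\big].
\]
Therefore $\overline L(\vx)-\overline L(\vh)\ge c\,\dist^2(\vx,\vh)$ for
$\|\vx\|_2\le R$, with $c>0$.

\paragraph{Localization}
Let $Z=L_T-\overline L$, and let $\zeta$ be its $C^2$ norm on the ball of
radius $R$. The function $Z$ is an average of $T$ independent centered
functions whose derivatives of each order are uniformly bounded there. The
Sobolev embedding $W^{3,k}\subset C^2$ for $k>2d$ and the
Marcinkiewicz--Zygmund inequality give $\E\zeta^k=O(T^{-k/2})$ for every
$k\ge1$. Choose the phase of $\hh_T$ so that
$\epsilon:=\|\hh_T-\vh\|_2=\dist(\hh_T,\vh)$. Minimality gives
\[
 c\epsilon^2\le Z(\vh)-Z(\hh_T)\le C\zeta\epsilon,
\]
so $\epsilon\le C'\zeta$. With $\theta$ now the angle of $\hu_T$, we have
$|\|\hh_T\|_2-r|\le\epsilon$ and $r\sin\theta\le\epsilon$.

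\paragraph{First-order condition}
Let $\mathcal Wf(\vx)=\|\vx\|_2^2\nabla f(\vx)-\ip{\nabla f(\vx)}{\vx}\vx$,
where $\nabla$ is the Euclidean gradient. The MLE minimizes $L_T$ on the sphere
through it, so $\mathcal WL_T(\hh_T)=\bm0$. By Lemma~\ref{lem:calc},
\[
 \kappa\|\hh_T\|_2^3\sin2\theta=\|\mathcal W\overline L(\hh_T)\|_2
 =\|\mathcal WZ(\hh_T)\|_2=\|\mathcal WZ(\vh)\|_2+O(\zeta^2).
\]
The left side is $2\kappa r^3\sin\theta+O(\zeta^2)$. Moreover,
\[
 \mathcal WZ(\vh)=-\frac rT\sum_t\nabla_{\mathbb S}\log p_t(I_t;\vu),
\]
whose second moment is $4r^2bd\Gamma/T$ by \eqref{eq:identity}. Hence
\[
 \E\sin^2\theta=\frac{bd\Gamma}{T(\kappa r^2)^2}+O(T^{-3/2}).
\]
Since $\kappa r^2=bd\Gamma/(d-1)$, this is \eqref{eq:mle}. \qed

\subsection{Proof of Theorem~\ref{thm:optgain}}
\paragraph{Lower bounds}
Take independent uniform unit codewords in a subspace of dimension $n\le p$,
where $n\to\infty$. The intensities are then $d|\va_i^{\tH}\vu|^2=n\vartheta X_i$.
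Here the $X_i$ are as in Lemma~\ref{lem:rem}, and $\vartheta$ is $d/n$ times
the squared norm of the projection of $\vu$ onto the subspace. So $\vartheta$
is independent of the $X_i$, and $\vartheta\to1$ in probability. Averaging over
the codebook gives $1+\Gamma^*\ge\E\{n\vartheta X_I\}$.

Let $b<1$ and $n=p$. The density of $nX_i$ converges to $e^{-y}$ and is at most
$e^{2-y}$. Put $Y_i=n\vartheta X_i$. Conditionally on $\vartheta$, the weak law
of large numbers for uniformly integrable arrays gives, in probability,
\[
 \frac1N\sum_ie^{bY_i}\to\frac1{1-b},\qquad
 \frac1N\sum_iY_ie^{bY_i}\to\frac1{(1-b)^2}.
\]
Fatou's lemma, applied to the ratio, yields $\liminf(1+\Gamma^*)\ge1/(1-b)$.

Let $b>1$, and pass to a subsequence with $(\log N)/p\to\ell\in[0,\infty]$. If
$\ell>0$, Lemma~\ref{lem:rem} with $n=p$ and Fatou's lemma give the claimed
lower bound. If $\ell=0$, the claimed value is $(1+o(1))\log N$. Take
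$n=\lfloor(\log N)/\ell'\rfloor$ with $0<\ell'<\log b$. The same argument gives
$\liminf\Gamma^*/\log N\ge(1-e^{-\ell'})/\ell'$, and we let $\ell'\downarrow0$.

\paragraph{Upper bounds}
For $b<1$, use \eqref{eq:self}. For $b>1$ we have just seen that
$\Gamma^*\to\infty$, so \eqref{eq:self} gives $\Gamma^*/p\le1-1/b+o(1)$.
Lemma~\ref{lem:entropy}(a) with $q=1$ gives $\chi(\Gamma^*)\le\log N$. By
\eqref{eq:chi}, $\log\Gamma^*=o(\log N)$. The definition of $\chi$ and the
concavity of $1-e^{-x}$ then give
\[
 \Gamma^*-1\le(p-1)\Big[1-\exp\Big(-\frac{\log N+\log\Gamma^*}{p-1}\Big)\Big]
 \le(1+o(1))\,p\,(1-N^{-1/p}).
\]
\qed

\section{Proofs of Technical Lemmas}\label{sec:lemmas}
\subsection{Proof of Lemma~\ref{lem:calc}}
On $\C^d=\mathbb R^{2d}$, the function $|\va^{\tH}\vx|^2$ has gradient
$2\va\va^{\tH}\vx$ and Laplacian $4\|\va\|_2^2$. On $\mathbb S$, the radial
component of this gradient is $2\phi_{\va}$, which gives the first formula. For
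a function that is homogeneous of degree two, the Euclidean Laplacian on
$\mathbb S$ equals $\Delta_{\mathbb S}+4d$. This gives the second. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}
We use the maximum entropy bound: if $\bm X\in\C^k$ and $\bm\mu$ is a function
of $Y$, then
\[
 \ent(\bm X\mid Y)\le k\log\big(\pi e\,\E\|\bm X-\bm\mu\|_2^2/k\big).
\]
We also use that, conditionally on the indices, a unitary change of
coordinates depending on them preserves differential entropy.

\paragraph{Part (a)}
Let $\vz_t\sim\CN(\bm0,\mI_p)$ be the coordinates of $\vz$ in the subspace of
round $t$. Let $\widehat\va$ be the unit vector along $\va_{t,I_t}$, or any
fixed unit vector of the subspace if that beam is zero. Then
\[
 y:=\E|\widehat\va^{\tH}\vz|^2\ge\E|\va_{t,I_t}^{\tH}\vz|^2
 \ge q\,d\,\E|\va_{t,I_t}^{\tH}\vu|^2\ge q\Gamma_t .
\]
Split $\vz_t$ into its component along $\widehat\va$ and the other $p-1$
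components. Their second moments are $y$ and $p-y$, so
\[
 \ent(\vz_t\mid I_t)\le\log(\pi ey)+(p-1)\log\Big(\pi e\frac{p-y}{p-1}\Big).
\]
Subtract this from $\ent(\vz_t)=p\log(\pi e)$. The result is the formula for
$\chi(y)$ if $y\ge1$, and mutual information is nonnegative in any case. Hence
$\MI(\vz;I_t)\ge\MI(\vz_t;I_t)\ge\chi(y)\ge\chi(q\Gamma_t)$.

\paragraph{Part (b)}
We have $\ent(\vg\mid\vz)=d\log(\pi e(1-q))$. Split $\vg$ into its component
along $\hu$ and the other $d-1$ components. Their second moments per coordinate
are $v_1=dP$ and $v_2=d(1-P)/(d-1)$. In the same coordinates, $\vw$ is still
standard Gaussian and independent of $(\vg,I^{(T)})$. Estimate each part of
$\vg$ by the best scalar multiple of the corresponding part of $\vz$. A part
with second moment $v$ per coordinate then has error
\[
 v-\frac{qv^2}{qv+1-q}=\frac{1-q}{q+(1-q)/v}
\]
per coordinate. The maximum entropy bound for $\ent(\vg\mid\vz,I^{(T)})$ gives
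\[
 \MI(\vg;I^{(T)}\mid\vz)\ge\log\Big(q+\frac{1-q}{v_1}\Big)
 +(d-1)\log\Big(q+\frac{1-q}{v_2}\Big).
\]
The first term is at least $-\log d$. In the second,
\[
 q+\frac{1-q}{v_2}\ge\frac{d-1}d\Big(1+(1-q)\frac P{1-P}\Big),
\]
and $(d-1)\log\frac{d-1}d\ge-1$. \qed

\subsection{Proof of Lemma~\ref{lem:rem}}
Put $x_\ell=1-e^{-\ell}$ and fix $\epsilon>0$. By a union bound,
$\max_iX_i\le x_\ell+\epsilon/2$ with probability tending to one. For fixed
$x<x_\ell$, the number of $i$ with $X_i>x$ is binomial with mean
$N(1-x)^{n-1}\to\infty$. It exceeds half of its mean with probability tending
to one. These two facts settle the case $b=\infty$.

Let $b<\infty$. By conditioning, we may assume that $b_n\to b$ is
deterministic. The function $\psi(x)=bx+\log(1-x)$ is strictly concave, and its
maximizer on $[0,x_\ell]$ is $m\in(0,1)$. Let
\[
 B=\{x\in[0,1):x\le x_\ell+\epsilon/2,\ |x-m|>\epsilon\}.
\]
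If $m=1-1/b$, then $m$ is the global maximizer of $\psi$. Otherwise
$m=x_\ell$ and $B\subset[0,m-\epsilon)$, where $\psi$ is increasing. In both
cases there is $\eta>0$ with $\psi\le\psi(m)-3\eta$ on $B$. Therefore
\[
 \E\sum_{i:X_i\in B}e^{nb_nX_i}
 =N(n-1)\int_B(1-x)^{n-2}e^{nb_nx}\,dx
 \le Ne^{n(\psi(m)-3\eta)+o(n)}.
\]
Choose $x\in(0,m)$ with $\psi(x)>\psi(m)-\eta$. The binomial estimate gives
$\sum_ie^{nb_nX_i}\ge Ne^{n(\psi(m)-\eta)-o(n)}$ with probability tending to
one. By Markov's inequality, $\mathbb P\{X_I\in B\}\to0$. Together with the
bound on $\max_iX_i$, this proves $\mathbb P\{|X_I-m|>\epsilon\}\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}
\paragraph{The design}
Put $n_0=\lceil\sqrt n\rceil$ and $n_1=n-n_0$. Split $\C^d$ into a reference
block of dimension $n_0$, a data block $\C^K\otimes\C^{n_1}$, and unused
coordinates. This is possible because $n_0+Kn_1\le Kn\le d$. Let $\vg^0$ and
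$\vg^1$ be the reference and data blocks of $\vg$. Define
\[
 \vf_t=K^{-1/2}\big(e^{2\pi\mathrm ikt/T}\big)_{k=0}^{K-1},\qquad
 \mF_t=\vf_t\otimes\mI_{n_1}.
\]
Since $K\le T$,
\begin{equation}\label{eq:tight}
 \mF_t^{\tH}\mF_t=\mI_{n_1},\qquad
 \sum_{t=1}^T\mF_t\mF_t^{\tH}=\frac TK\,\mI_{Kn_1}.
\end{equation}
Let $\mW_t\in\St(d,n)$ be $\operatorname{diag}(\mI_{n_0},\mF_t)$ followed by
zero rows. Draw independent uniform unit vectors $\vv_1,\dots,\vv_N\in\C^n$ and
independent Haar unitaries $\mU_1,\dots,\mU_T$ of size $n$. Set
\[
 \va_{t,i}=\mW_t\mU_t\vv_i.
\]
This is an FDD design: pad the codewords with zeros and complete $\mW_t\mU_t$
to an element of $\St(d,p)$. We compute the precision averaged over the random
design. Some realization has precision at least this average, which is all that
is needed for an upper bound on $D^*$. Below, superscripts $0$ and $1$ on a
vector in $\C^n$ denote its first $n_0$ and last $n_1$ coordinates.

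\paragraph{Each round acts as a Gaussian channel}
Let
\[
 \vg_t=\mW_t^{\tH}\vg=(\vg^0,\mF_t^{\tH}\vg^1),\qquad
 \ve_t=\vg_t/\|\vg_t\|_2,\qquad\vy_t=\mU_t\vv_{I_t}.
\]
The receiver knows $\vy_t$, and $\vg_t\sim\CN(\bm0,\mI_n)$. For a fixed $t$,
the vectors $\mU_t\vv_i$ are independent and uniform given $\vg$. For
$b<\infty$ the logits are $nb_t|\ve_t^{\tH}\mU_t\vv_i|^2$, where
$b_t=bd\|\vg_t\|_2^2/(n\|\vg\|_2^2)\to b$ in probability. Hence
Lemma~\ref{lem:rem} gives
\[
 M_t:=|\ve_t^{\tH}\vy_t|^2\to m=1-1/\min\{b,e^\ell\}\in(0,1)
\]
in probability. The law of $M_t$ does not depend on $t$. Write
\[
 \vy_t=\omega_t\big(\sqrt{M_t}\,\ve_t+\sqrt{1-M_t}\,\bm\xi_t\big),\qquad
 |\omega_t|=1,\quad\bm\xi_t\perp\ve_t,\quad\|\bm\xi_t\|_2=1.
\]
Given $\vg$ and the codebook, the rounds are independent. Multiplying $\mU_t$
on the left by a unitary that fixes $\ve_t$ changes neither its law nor the
scores. So, given $\vg$, the codebook and all $(M_t,\omega_t)$, the $\bm\xi_t$
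are independent and uniform on the unit spheres of the spaces $\ve_t^\perp$.

Introduce $\zeta_t\sim\CN(0,1)$ and $\varrho_t>0$ with
$\varrho_t^2\sim\mathrm{Gamma}(n-1,1)$, all independent of each other and of
everything above. Then $\vw_t:=\zeta_t\ve_t+\varrho_t\bm\xi_t$ are independent
$\CN(\bm0,\mI_n)$ vectors, independent of $\vg$, and
\begin{equation}\label{eq:gauss}
 \sqrt n\,\vy_t=\omega_t(\lambda_t\vg_t+\nu_t\vw_t),\qquad
 \nu_t=\frac{\sqrt{n(1-M_t)}}{\varrho_t},\quad
 \lambda_t=\frac{\sqrt{nM_t}-\nu_t\zeta_t}{\|\vg_t\|_2}.
\end{equation}
Thus $\lambda_t=\sqrt m+o_{\mathbb P}(1)$ and
$\nu_t=\sqrt{1-m}+o_{\mathbb P}(1)$. Here and below, $o_{\mathbb P}(1)$ means
that the probability of exceeding any fixed level tends to zero uniformly in
$t$.

\paragraph{Phase alignment}
Let $c_t=(n/n_0)(\vy_1^0)^{\tH}\vy_t^0$ and $\widehat\omega_t=c_t/|c_t|$. In
particular $\widehat\omega_1=1$. For $t\ge2$, the vectors $\vg^0$, $\vw_1^0$
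and $\vw_t^0$ are independent standard Gaussians of dimension $n_0\to\infty$.
So \eqref{eq:gauss} gives $c_t=\overline{\omega_1}\,\omega_t(m+o_{\mathbb P}(1))$.
Consequently $\overline{\widehat\omega_t}\,\omega_t=\omega_1+o_{\mathbb P}(1)$
for all $t$. Define
\[
 \bm\epsilon_t=\sqrt n\,\overline{\widehat\omega_t}\,\vy_t^1
 -\omega_1\big(\sqrt m\,\mF_t^{\tH}\vg^1+\sqrt{1-m}\,\vw_t^1\big).
\]
Then $\|\bm\epsilon_t\|_2^2/n=o_{\mathbb P}(1)$. These variables are uniformly
integrable, because
$\|\bm\epsilon_t\|_2\le\sqrt n+\|\vg_t\|_2+\|\vw_t\|_2$. Hence
$\max_t\E\|\bm\epsilon_t\|_2^2=o(n)$.

\paragraph{Linear reconstruction}
Let $\hu$ be the direction of
\[
 \widehat\vg=\sqrt n\sum_t\overline{\widehat\omega_t}\,\mF_t\vy_t^1,
\]
placed in the data block. By \eqref{eq:tight} and $Tn/d\to\alpha'$,
\[
 \E\Big\|\sum_t\mF_t\bm\epsilon_t\Big\|_2^2
 \le\frac TK\sum_t\E\|\bm\epsilon_t\|_2^2=o(d).
\]
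Again by \eqref{eq:tight}, $\vw=\sqrt{K/T}\sum_t\mF_t\vw_t^1$ is a standard
Gaussian vector independent of $\vg$. Therefore
\[
 \overline{\omega_1}\,\widehat\vg
 =\frac TK\sqrt m\,\vg^1+\sqrt{\frac TK(1-m)}\;\vw+o_{\mathbb P}(\sqrt d).
\]
Since $Kn_1/d\to1$, the law of large numbers gives
\[
 |\hu^{\tH}\vu|^2\to\frac{\alpha'm}{\alpha'm+1-m}\quad\text{in probability}.
\]
Bounded convergence and $m/(1-m)=\min\{b,e^\ell\}-1$ complete the proof. \qed

\section{Conclusion and Future Work}\label{sec:end}
For non-adaptive designs, the beamforming gain of a round determines its
average Fisher information exactly. This fixes the minimax constant as
$T\to\infty$. Under Assumption~\ref{as:regime}, it also locates two critical
temperatures that no design can move: $\sigma^2$, above which the precision
vanishes, and $\sigma^2e^{-\rho}$, at or below which the Gumbel--Softmax model
has the same limit as hard PMI feedback.

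We have not determined the limit of $D^*$ for $e^{\rho/\alpha}<b<e^\rho$, where
our bounds differ by at most $1/(8e)$, or at the point $b=1$, $\alpha=\infty$.
The upper bounds of Theorem~\ref{thm:phase} use random codebooks, and explicit
codebooks with fast search would be of practical interest. Our lower bounds
rely on beams that are fixed in advance and do not cover adaptive probing.

\end{document}
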